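# TARE: Nearly Optimal Time and Resource Usage at Once in Smooth Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) server wants to reach a given accuracy early while using little of its learners' computation. These goals appear to conflict when learners are slow and only intermittently available. We show that for smooth convex losses with exact gradients they essentially do not.

Take $m$ learners with convex $L$-smooth losses on a ball of radius $R$, and initial gradients of norm at most $LR$. Fix any trace of availability and delays, known to the server, and an expected budget of $W$ gradient computations. The dimension-free minimax error at the deadline is
$$\Theta\big(LR^2(\Psi+r(W))\big).$$
Here $\Psi$ depends only on the trace, while $r(W)=W^{-1/2}$ for $1\le W\le m/2$ and $r(W)=m/W^2$ for $W\gtrsim m\log m$. So in these ranges one method matches both the best method with unlimited resources and the best method with unlimited time. It samples the least available learners most often and keeps using their stale gradients. A version without forecasts loses only logarithmic factors, provided a learner's jobs do not overlap and a job may carry several queries.

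## 1 Introduction

FL trains a shared model on devices that the server does not control. Their data differ, their speeds differ, and they come and go. Most work on this setting measures *time-to-accuracy*.

Abdelmoniem, Sahu, Canini and Fahmy [1] argued that *resource-to-accuracy*, the total work that learners perform, matters as much. Their system REFL prefers learners that are predicted to become unavailable, and it aggregates late updates. In their experiments this saves resources at little cost in time. Their convergence theorem treats bounded delays and identically distributed data. It leaves out selection, availability and resources.

The question behind that system is therefore left open: **on a given availability trace, how much time must be given up to save resources?** The obstacle is that the known remedies work against each other. Saving time requires acceleration, which is sensitive to stale gradients. Saving resources requires skipping most of the available learners, which makes their gradients staler still.

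We answer the question for smooth convex losses with exact gradients. Our contributions are:

1. We determine the minimax error, up to universal constants, for every known trace and every budget outside the range $m/2<W\lesssim m\log m$ (Theorem 1). It is a time term plus a resource term, with no interaction between them.
2. We give an algorithm, TARE, that attains this error (§4). At high accuracy it is also within a factor $O(\log m)$ of the optimal cost for every assignment of costs to learners (§6).
3. We show that prioritizing is necessary: on some traces, uniform selection needs $\Omega(m)$ times more participations (§6).
4. We remove the need for forecasts, at a factor $O(\log m)$ in error and $O(\log^2m)$ in resources. This version assumes non-overlapping jobs that may carry several queries (§7).

## 2 Background

### 2.1 Federated Learning

There are $m\ge2$ learners. The server minimizes
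$$f(x)=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{over}\qquad \mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}.$$

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $\|\nabla f_i(0)\|\le LR$.

The last condition holds, for example, if each $f_i$ has a global minimizer in $\mathcal X$. We assume no other relation between the losses.

**Traces.** Time takes the values $0,\dots,T$. A *trace* $\mathcal T$ lists the possible *jobs* of each learner, which are pairs $(r,s)$ with $0\le r<s\le T$. If the server launches such a job, it sends a point of $\mathcal X$ at time $r$, chosen using all replies received up to time $r$. At time $s$ it receives the value and gradient of $f_i$ at that point.

This describes arbitrary availability, speeds and network delays. The trace does not react to the server, and launched jobs do not fail.

**Resources.** Each requested gradient is one *participation*. At time $T$ the server outputs $\hat x\in\mathcal X$. The *error* of an algorithm is the supremum of $\mathbb Ef(\hat x)-\min_{\mathcal X}f$ over all dimensions and all losses satisfying Assumption 1.

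We write $\mathrm{Err}(\mathcal T,W)$ for the infimum of the error over randomized algorithms that know $\mathcal T$ and use at most $W$ participations in expectation.

We will use one standard inequality [2, Theorem 2.1.5]. If $h$ is convex and $\Lambda$-smooth on $\mathbb R^d$, then
$$h(y)-h(v)\le\langle\nabla h(y),y-v\rangle-\tfrac1{2\Lambda}\|\nabla h(y)-\nabla h(v)\|^2.\tag{1}$$

### 2.2 Existing Methods

SAFA [3] trains on every available learner, which spends resources to save time. Oort [4] favors fast learners, at the risk of missing the data of slow ones.

If all learners always answer within one time step, accelerated minibatch methods are nearly optimal in both rounds and gradients [5, 6]. Their analyses require that any learner can be sampled at any step, and a general trace does not allow this.

## 3 The Case for Optimizing Time and Resources Together

For each learner put $s_0=0$. Let $s_{k+1}$ be the earliest delivery time among its jobs that start at or after $s_k$. If there is no such job, put $s_{k+1}=T+1$ and stop. The intervals $\{s_k,\dots,s_{k+1}-1\}$ are the learner's *cycles*. They partition $\{0,\dots,T\}$ and have two properties.

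- **(C1)** In every cycle but the last, some job starts that is delivered at the first time of the next cycle.
- **(C2)** No job that starts in a cycle is delivered before the next cycle begins.

Define
$$\Psi=\min_{\mu}\ \frac1m\sum_{C}\mu(C)^3\in(0,1].$$
The sum runs over all cycles of all learners, and $\mu$ runs over probability vectors on $\{0,\dots,T\}$. Think of $\mu$ as a clock that decides how much progress to attempt at each time.

**Theorem 1.** *There is a universal constant $c_0$ such that, under Assumption 1 and for every trace,*
$$\mathrm{Err}(\mathcal T,W)=\Theta\big(LR^2(\Psi+r(W))\big),\qquad r(W)=\begin{cases}W^{-1/2},&1\le W\le m/2,\\ m/W^2,&W\ge c_0m\log m.\end{cases}$$
*The implied constants are universal.*

For example, suppose learner $i$ is always available and needs $d_i\le T$ time units per job. The uniform $\mu$ gives $\Psi\le\sum_id_i^2/(mT^2)$. Jensen's inequality gives the reverse bound up to a factor 4, because learner $i$ has at most $2T/d_i$ cycles.

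In this example the time needed for error $\varepsilon$ is governed by the root-mean-square delay. That time can be met with $O(m\log m+\sqrt{mLR^2/\varepsilon})$ participations, whatever the delays are.

## 4 TARE Design

TARE has two components. Participant selection decides which gradients to request. Anchored aggregation turns the resulting stale, noisy estimates into accelerated progress.

Training is divided into *epochs*. An epoch works on $h=\frac1m\sum_ih_i$, where each $h_i$ is convex and $\Lambda$-smooth. It starts from a point $z\in\mathcal X$ and a table with one vector $\theta_i$ per learner. It follows a deterministic *plan* with three parts.

- **(P1)** There are steps $t=1,\dots,N$ with masses $\mu_t\in(0,1]$ and total mass $\ell$.
- **(P2)** For each learner, the steps are partitioned into intervals called *slots*. One gradient estimate for that learner is used throughout a slot.
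- **(P3)** There is a family of intervals $G$, called *windows*, with weights $w_G>0$. Each slot is assigned a window that contains it and has the same last step. If $n_G$ slots are assigned to $G$, then for some $\Gamma\ge1$,
$$w_G\ge \frac{n_G\,\mu(G)^2}{m},\qquad \sum_{G\ni t}w_G\le\Gamma\quad\text{for all }t.$$

The query for a slot is fixed when its window opens, so a window also covers the time that the job spends in flight.

Put $\varphi_t=\mu_1+\dots+\mu_t$ and $\alpha_t=\varphi_t^2-\varphi_{t-1}^2$. For an interval $H$ with last step $e$, put $A_H=\varphi_e^2$. Then
$$\alpha(H)\le2\sqrt{A_H}\,\mu(H).\tag{2}$$

### 4.1 Participant Selection

The *class* of a slot $I$ is the least integer $j\ge0$ with $\mu(I)\le2^j$. It is at most $J=\lceil\log_2\max\{\ell,1\}\rceil$. Put
$$\pi_j=\frac1{2(J+1)}+\frac{2^{-j}}4,\qquad\text{so that}\qquad\sum_{j=0}^J\pi_j\le1.$$

An epoch runs in one of three modes. The mode fixes a refresh probability $p_I$ and an oversampling factor $K$.

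| Mode | Start | $p_I$ | $K$ |
|---|---|---|---|
| warm | any $h_i,z,\theta_i$ | $0$ | $1$ |
| cold, sparse | $h_i=f_i$, $\Lambda=L$, $z=0$, $\theta_i=0$ | $0$ | $\max\{1,\ell^2\}$ |
| cold, dense | as in sparse mode | $\min\{1,2\alpha(I)/(1+A_I)\}$ | $1$ |

**Least available first.** A slot $I$ of class $j$ is selected with a deterministic probability $q_I\ge q^*(I)$, where
$$q^*(I)=\min\Big\{1,\ \max\Big\{p_I,\ \frac{36K\ell\,2^j}{m\pi_j}\Big\}\Big\}.\tag{3}$$
The longer a learner will be unable to report again, the more likely it is to be selected.

**Stale estimates.** Let $y_I$ be the query for slot $I$ of learner $i$, and let $\gamma_I=\nabla h_i(y_I)$. Let $\theta_I$ be the learner's table entry when $I$ begins. Draw an independent $U_I$ uniformly from $[0,1]$. The server requests $\gamma_I$ if $U_I\le q_I$, and during $I$ it uses
$$g_I=\theta_I+\frac{\mathbf 1\{U_I\le q_I\}}{q_I}(\gamma_I-\theta_I).$$
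If $U_I\le p_I$, it also stores $\gamma_I$ in the table for later slots.

In the cold modes, a learner's first slot may be declared *silent*. Then nothing is requested or stored, and $g_I=0$.

### 4.2 Anchored Aggregation

Each window of the plan receives a stake $\eta_G=4\Lambda w_G$.

We add *auxiliary windows* to absorb sampling noise. For $0\le j\le J$ let $Q_{j,k}=\{t:(k-1)2^j<\varphi_t\le k2^j\}$. For every nonempty $Q_{j,k}$, the interval $Q_{j,k-1}\cup Q_{j,k}$ is an auxiliary window with stake $\Lambda\pi_j$.

The stakes of all windows containing a given step sum to at most $4\Gamma\Lambda+2\Lambda\le6\Gamma\Lambda$.

**Algorithm 1 (one epoch).** Keep a *pool*, initially of weight $6\Gamma\Lambda$ and located at $z$. For $t=1,\dots,N$:

1. Open every window $G$ that starts at $t$. Remove weight $\eta_G$ from the pool and let the *anchor* $a_G$ be the pool's location. Slots assigned to $G$ use the query
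$$y_I=\frac1{A_G}\Big(\sum_{s<t}\alpha_sz_s+\alpha(G)\,a_G\Big).$$
2. With $g_t=\frac1m\sum_{I\ni t}g_I$, compute
$$z_t=\arg\min_{v\in\mathcal X}\ \langle g_t,v\rangle+\sum_{G\ni t}\frac{\eta_G}{2\alpha(G)}\|v-a_G\|^2 .$$
3. Close every window $G$ that ends at $t$. Return weight $\eta_G$ at the point $\bar z_G=\sum_{s\in G}\alpha_sz_s/\alpha(G)$, and move the pool to the resulting weighted mean.

Output $x=\ell^{-2}\sum_t\alpha_tz_t$ and the final pool location $z^+$. All these points lie in $\mathcal X$.

**Linking epochs.** Epoch 1 is cold and returns $(x^{(1)},z^{(1)})$. Each epoch $e\ge2$ is warm, starts from $z^{(e-1)}$, and uses
$$\tau_e=\frac2{e+1},\qquad h_i(v)=f_i\big((1-\tau_e)x^{(e-1)}+\tau_ev\big),\qquad\Lambda=\tau_e^2L,\qquad\theta_i=\tau_e\nabla f_i(x^{(e-1)}).$$
Filling this table costs one participation per learner, which we call a *census*. From the epoch's output $(x,z^+)$ we set $x^{(e)}=(1-\tau_e)x^{(e-1)}+\tau_ex$ and $z^{(e)}=z^+$.

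### 4.3 Convergence Result

**Theorem 2.** *Let Assumption 1 hold, let the trace be known, and let $1\le n\le\Psi^{-1/2}$. With suitable plans, TARE has error $O(LR^2/n^2)$, and its expected number of participations is as follows.*

- **(a)** *With a dense first epoch, it is $O(m\log m+\sqrt m\,n)$ in total and $O((1+n/\sqrt m)\log m)$ for each learner.*
- **(b)** *With a single sparse epoch, it is $O(n^4)$ in total, provided $n\le m^{1/4}$.*

**Overview of analysis.** For each window put
$$D_G=\frac1{\alpha(G)}\sum_{t\in G}\alpha_t\|z_t-a_G\|^2 .$$
Lemma 1 shows that the window earns a credit $\eta_GD_G/2$. The credits of the plan's windows pay for staleness (Lemma 2). Those of the auxiliary windows pay for sampling (Lemma 3). Lemma 4 links the epochs, and Lemma 5 builds a clock from the trace.

Throughout, $u$ is a fixed minimizer of $f$ on $\mathcal X$.

**Lemma 1.** *With the last sum taken over all windows,*
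$$\sum_t\alpha_t\langle g_t,z_t-u\rangle\le3\Gamma\Lambda\big(\|z-u\|^2-\|z^+-u\|^2\big)-\sum_G\frac{\eta_G}2D_G .$$

*Proof.* Strong convexity of the problem in step 2 gives
$$\langle g_t,z_t-u\rangle\le\sum_{G\ni t}\frac{\eta_G}{2\alpha(G)}\big(\|u-a_G\|^2-\|u-z_t\|^2-\|z_t-a_G\|^2\big).$$
Multiply by $\alpha_t$ and sum. By Jensen's inequality the result is at most
$$\sum_G\frac{\eta_G}2\big(\|u-a_G\|^2-\|u-\bar z_G\|^2-D_G\big).$$

Now track the pool's weight times its squared distance to $u$, plus $\eta_G\|u-a_G\|^2$ for each open window. Opening a window leaves this quantity unchanged. By convexity, closing $G$ adds at most $\eta_G(\|u-\bar z_G\|^2-\|u-a_G\|^2)$. The quantity starts at $6\Gamma\Lambda\|z-u\|^2$ and ends at $6\Gamma\Lambda\|z^+-u\|^2$, which gives the claim. ∎

For a slot $I$ of learner $i$, put $\Delta_I=\|\gamma_I-\nabla h_i(u)\|^2$. Also put $\bar\gamma_t=\frac1m\sum_{I\ni t}\gamma_I$. These quantities are defined whether or not the gradients are requested.

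**Lemma 2.**
$$\ell^2\big(h(x)-h(u)\big)\le\sum_t\alpha_t\langle\bar\gamma_t,z_t-u\rangle+\sum_{G\text{ in the plan}}\frac{\eta_G}2D_G-\frac1{2\Lambda m}\sum_I\alpha(I)\Delta_I .$$

*Proof.* Fix a learner with slots $I_1,\dots,I_M$ and windows $G_1,\dots,G_M$, and index all quantities by $k$. Put $A_0=0$ and $b_k=\alpha(I_k)=A_k-A_{k-1}$.

The definition of the query says that $A_ky_k$ equals the sum of $\alpha_tz_t$ up to the end of $I_k$, minus
$$e_k=\sum_{t\in G_k}\alpha_t(z_t-a_{G_k}).$$
Add a final index with $y_{M+1}=x$, $I_{M+1}=\emptyset$, $b_{M+1}=0$ and $A_{M+1}=\ell^2$. Put $e_0=e_{M+1}=0$.

Apply (1) at $y_k$, once with $v=y_{k-1}$ and weight $A_{k-1}$, and once with $v=u$ and weight $b_k$:
$$\begin{aligned}A_kh_i(y_k)-A_{k-1}h_i(y_{k-1})-b_kh_i(u)\le{}&\sum_{t\in I_k}\alpha_t\langle\gamma_k,z_t-u\rangle-\langle\gamma_k,e_k-e_{k-1}\rangle\\&-\frac{A_{k-1}}{2\Lambda}\|\gamma_k-\gamma_{k-1}\|^2-\frac{b_k}{2\Lambda}\Delta_k .\end{aligned}$$
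Sum over $1\le k\le M+1$. The left side telescopes to $\ell^2(h_i(x)-h_i(u))$. After summation by parts, the two middle terms contribute
$$\sum_{k=1}^M\Big(\langle\gamma_{k+1}-\gamma_k,e_k\rangle-\frac{A_k}{2\Lambda}\|\gamma_{k+1}-\gamma_k\|^2\Big)\le\sum_{k=1}^M\frac{\Lambda\|e_k\|^2}{2A_k}\le\sum_{k=1}^M2\Lambda\,\mu(G_k)^2D_{G_k}.$$
The last step uses $\|e_k\|^2\le\alpha(G_k)^2D_{G_k}$ and (2). Average over the learners and apply (P3). ∎

**Lemma 3.** *An epoch satisfies*
$$\mathbb Eh(x)-h(u)\le\frac{3\Gamma\Lambda}{\ell^2}\big(\|z-u\|^2-\mathbb E\|z^+-u\|^2\big)+\mathcal R,$$
*where $\mathcal R=\frac1{6\Lambda m}\sum_i\|\theta_i-\nabla h_i(u)\|^2$ in warm mode and $\mathcal R=4\Gamma LR^2/\ell^2$ in the cold modes.*

*Proof.* By Lemmas 1 and 2, it remains to bound $\mathbb E\sum_t\alpha_t\langle g_t-\bar\gamma_t,u-z_t\rangle$. We may use the credits of the auxiliary windows and the last term of Lemma 2.

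*Silent slots.* A silent slot is a first slot, so $y_I=0$ and $\alpha(I)=\mu(I)^2$. By (P3) at $t=1$,
$$\frac1m\sum_{I\text{ silent}}\alpha(I)\le\Gamma.\tag{4}$$
Since $\|\gamma_I\|\le LR$, these slots contribute at most $2\Gamma LR^2$.

*Sampling noise.* For the other slots put $\xi_I=g_I-\gamma_I$. The variable $U_I$ affects no computation before the gradient step at the start of $I$, and $\gamma_I,\theta_I$ are determined by then. So the $\xi_I$ have mean zero and are pairwise orthogonal, with
$$\mathbb E\|\xi_I\|^2=\frac{1-q_I}{q_I}\,\mathbb E\|\gamma_I-\theta_I\|^2 .$$

Let $\Xi_{j,t}=\frac1m\sum\xi_I$, summed over the non-silent slots of class $j$ that contain $t$. Take $t\in Q_{j,k}$ and let $G=Q_{j,k-1}\cup Q_{j,k}$. Each of these slots has mass at most $2^j$, so it starts inside $G$, after $a_G$ has been fixed. Hence $\mathbb E\langle\Xi_{j,t},u-a_G\rangle=0$. Also,
$$\langle\Xi_{j,t},a_G-z_t\rangle\le\frac{\alpha(G)}{2\eta_G}\|\Xi_{j,t}\|^2+\frac{\eta_G}{2\alpha(G)}\|z_t-a_G\|^2 .$$

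Multiply by $\alpha_t$ and sum over $t$ and $j$. The second terms are covered by the auxiliary credits. For the first terms, $\mu(G)\le3\cdot2^j$, so $\alpha(G)\le6\ell2^j$ by (2). Their expected sum is therefore at most
$$\sum_I\frac{3\ell2^{j}\alpha(I)}{\Lambda\pi_{j}m^2}\,\mathbb E\|\xi_I\|^2,$$
where $j$ is the class of $I$. By (3), this is at most
$$\frac1{6K\Lambda m}\sum_{I\text{ not silent}}\alpha(I)(1-p_I)\,\mathbb E\big(\Delta_I+\|\theta_I-\nabla h_i(u)\|^2\big).\tag{5}$$

*Warm and sparse modes.* The table never changes. The $\Delta_I$ terms are covered by Lemma 2, and the rest of (5) is at most
$$\frac{\ell^2}{6K\Lambda m}\sum_i\|\theta_i-\nabla h_i(u)\|^2.$$
This proves the warm case. In sparse mode this expression is at most $\frac23LR^2$, because $\|\nabla f_i(u)\|\le2LR$.

*Dense mode.* Fix a learner, index its slots as in Lemma 2, and put $B_k=1+A_k$. Then $1-p_k\le(B_{k-1}/B_k)^2$. Consider the entry held after slot $k$. Its total expected coefficient in the sum in (5) is at most
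$$\sum_{l>k}b_l\prod_{k<l'\le l}(1-p_{l'})\le B_k^2\sum_{l>k}\frac{b_l}{B_l^2}\le B_k .$$

The gradient $\gamma_k$ is stored with probability at most $p_k$, and $p_kB_k\le2b_k$. The coins involved are independent of $\gamma_k$. So $\mathbb E\Delta_k$ has total coefficient at most $3b_k$, and Lemma 2 again covers it.

The initial entry has coefficient at most $1$, or at most $1+\alpha(I_1)$ if $I_1$ is silent. By (4), the initial entries contribute at most $(1+\Gamma)\cdot4LR^2/6\le\frac43\Gamma LR^2$.

In both cold modes, the total including silent slots is at most $4\Gamma LR^2$. Divide by $\ell^2$. ∎

**Lemma 4.** *After $E$ linked epochs with the same $\ell$ and $\Gamma$,*
$$\mathbb Ef(x^{(E)})-f(u)\le\frac{28\,\Gamma LR^2}{\ell^2(E+1)^2}.$$

*Proof.* For $e\ge2$, condition on the earlier epochs and put
$$u'=(1-\tau_e)x^{(e-1)}+\tau_eu,\qquad V=\frac1m\sum_i\|\nabla f_i(x^{(e-1)})-\nabla f_i(u')\|^2.$$
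In Lemma 3 we have $\mathcal R=V/(6L)$. Applying (1) at $u'$ gives
$$h(u)=f(u')\le(1-\tau_e)f(x^{(e-1)})+\tau_ef(u)-\frac{1-\tau_e}{2L}V.$$
Since $\tau_e\le2/3$, the last term covers $\mathcal R$.

Write $\varepsilon_e=\mathbb Ef(x^{(e)})-f(u)$. Because $(1-\tau_e)/\tau_e^2\le1/\tau_{e-1}^2$, with $\tau_1=1$, the quantity
$$\frac{\varepsilon_e}{\tau_e^2}+\frac{3\Gamma L}{\ell^2}\,\mathbb E\|z^{(e)}-u\|^2$$
does not increase with $e$. By the cold case of Lemma 3, it is at most $7\Gamma LR^2/\ell^2$ at $e=1$. ∎

For a cycle $C$, let $C^+$ be its union with the preceding cycle of the same learner, if there is one.

**Lemma 5.** *Let $1\le n\le\Psi^{-1/2}$. One can merge consecutive cycles so that each learner has at most $n+1$, and find positive masses $\mu_0,\dots,\mu_T$ with total $S=n/12$, such that the merged cycles satisfy*
$$\lambda(t):=\frac1m\sum_{C:\,t\in C^+}\mu(C^+)^2\le1\qquad\text{for all }t.\tag{6}$$

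*Proof.* Take a probability vector attaining $\Psi$. For each learner, group the cycles from left to right, closing a group as soon as its mass reaches $1/n$. This gives at most $n+1$ groups.

A group has mass $a+b$, where $a<1/n$ and $b$ is the mass of its last cycle. Since $(a+b)^3\le4a^3+4b^3$, the merged cycles satisfy
$$\frac1m\sum_C\mu(C)^3\le4\Psi+\frac4{n^2}\le\frac8{n^2}.$$
The same inequality then gives $H(\mu):=\frac1m\sum_C\mu(C^+)^3\le64/n^2$.

Now replace $\mu$ by a minimizer of $H$ over probability vectors. The partial derivatives of $H$ are $3\lambda(t)$, so $\lambda$ is constant on the support of $\mu$. That constant equals $\sum_t\mu_t\lambda(t)=H(\mu)$.

For $t$ outside the support, every interval of positive mass that contains $t$ also contains the nearest support point on one side of $t$. So $\lambda(t)\le128/n^2$ for all $t$. Scaling $\mu$ by $n/12$ gives $\lambda\le8/9$. A small perturbation makes all masses positive. ∎

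Merging preserves (C1). From (6) we also get
$$\mu_t\le1,\qquad\mu(C^+)\le\sqrt m,\qquad\sum_C\mu(C)^3\le mS.\tag{7}$$

**Proof of Theorem 2.** Use the merged cycles and masses of Lemma 5, and put $\ell=\min\{S,\sqrt m\}$.

*Plans.* Starting at time 0, alternate epochs and pauses for as long as complete epochs fit. An epoch is a shortest stretch of mass at least $\ell$, with its last mass reduced so that the total is exactly $\ell$. A pause is a shortest stretch of mass greater than $2\sqrt m$.

The slots of an epoch are its intersections with the cycles $C$. Each slot has its own window $G$, the intersection with $C^+$, of weight $\mu(G)^2/m$. By (6) we may take $\Gamma=1$. Set $q_I=q^*(I)$.

*Feasibility.* By (C1), a slot's gradient can be computed by a job in the preceding cycle, provided the query is known when that cycle begins. From a learner's third slot on, this is exactly when the window opens. The first two slots have the query $z$.

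In epoch 1 we declare all first slots silent. Now consider a later epoch. By (7), three consecutive cycles have mass at most $2\sqrt m$, so they cannot cover a pause. Hence the cycle containing the epoch's first time has two predecessors, and all three cycles begin after the previous epoch has ended. Their three jobs carry the census and the first two queries.

*Error.* If $S\le\sqrt m$, there is one epoch and $\ell=S$. Otherwise a pause and an epoch together consume mass at most $3\sqrt m+2\le5\sqrt m$, so $E+1\ge S/(5\sqrt m)$. In both cases Lemma 4 gives error $O(LR^2/S^2)=O(LR^2/n^2)$.

*Participations.* A cycle meets at most one epoch, so each learner has at most $n+1$ slots, of total mass at most $S$. A slot of class $j$ satisfies $2^j\le1+2\mu(I)$ and $4^j\le1+4\mu(I)^3$. The two terms in $\pi_j$, together with (7), give
$$\sum_{I\text{ of one learner}}\frac{2^j}{\pi_j}=O(n\log m),\qquad\sum_{\text{all }I}\frac{2^j}{\pi_j}\le4\sum_{\text{all }I}4^j=O(mn).$$

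In the dense epoch, each learner has $\sum_Ip_I\le2\ln(1+\ell^2)=O(\log m)$. There are at most $S/\sqrt m$ censuses. Substituting into (3) with $K=1$ and $\ell\le\sqrt m$ proves (a).

In (b) there is one epoch, with $\ell\le n$ and $K\le n^2$. The total is $O(K\ell n)=O(n^4)$. ∎

**Significance of results.** The trace enters Theorem 2 only through the condition $n\le\Psi^{-1/2}$. It limits the accuracy that can be reached by the deadline, but it does not appear in the cost of reaching that accuracy.

## 5 Evaluation

We now compare TARE with every other algorithm, by asking two questions. Could more resources give a smaller error on the same trace? Could more time give a smaller error with the same resources?

**Theorem 3.** *Fix any trace and any randomized algorithm that knows it.*

- **(a)** *Its error is at least $LR^2\Psi/312$.*
- **(b)** *Let a participation of learner $i$ cost $\kappa_i\ge0$, with $\sum_i\kappa_i>0$. If the expected cost is always at most $\bar N\sum_i\kappa_i$, where $\bar N\ge1$, then the error is at least $LR^2/(144m\bar N^2)$.*
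- **(c)** *If the expected number of participations is always at most $W$, where $1\le W\le m/2$, then the error is at least $LR^2/(12\sqrt W)$.*

*These bounds also hold if a job may carry a bounded number of queries, all chosen at its launch.*

### 5.1 Setup

We use the random rotations and flattened quadratics of Woodworth and Srebro [7]. Put $\sigma(a)=(|a|-\rho)_+^2$ for a small $\rho>0$. This function is convex and 2-smooth, and it vanishes near 0.

Each hard loss is a sum of terms built from finitely many orthonormal vectors. These form a uniformly random frame in $\mathbb R^d$. We specify a rule that *releases* vectors, depending only on the time and on which jobs have been delivered. Call a point *blind* if its inner product with every currently unreleased vector has absolute value at most $\rho'$. Here $\rho'>0$ is sufficiently small compared with $\rho$.

**Lemma 6.** *Suppose that whenever a query is blind at its launch, every term of the queried loss that involves a vector still unreleased after its delivery vanishes near the query. Then all queries and the output are blind, with probability tending to 1 as $d\to\infty$.*

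*Proof.* Consider a surrogate run in which replies omit the terms that involve unreleased vectors. Condition on the algorithm's coins and the released vectors. The remaining vectors then form a uniform frame in the orthogonal complement.

So each relevant inner product has second moment $O(R^2/d)$, and there are boundedly many of them. Markov's inequality and a union bound prove the claim for the surrogate run. The real run agrees with it as long as all queries are blind. ∎

In each construction below we let $d\to\infty$ and then $\rho,\rho'\to0$.

### 5.2 Results

**Proof of (a).** For a cycle $C$, let $\bar C$ be $C$ together with the time just after it. For a probability vector $\nu$ on $\{0,\dots,T+1\}$ and $v\in\mathbb R^{T+2}$, put
$$\mathcal E(\nu,v)=\frac1m\sum_C\min_{c\in\mathbb R}\sum_{t\in\bar C}\nu_t(v_t-c)^2 .$$

*Choosing the weights.* Take any $v\in[0,1]^{T+2}$ with $v_0=1$ and $v_{T+1}=0$. Let $\bar v_t=\min_{s\le t}v_s$ and $\mu_t=\bar v_t-\bar v_{t+1}$. Then $\mu$ is a probability vector on $\{0,\dots,T\}$. Put $\nu_t=(\mu_{t-1}+\mu_t)/2$, with $\mu_{-1}=\mu_{T+1}=0$.

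If $\mu_t>0$, then $[\bar v_{t+1},\bar v_t]\subseteq[v_{t+1},v_t]$. Hence, for every $c$,
$$\sum_{t\in\bar C}\nu_t(v_t-c)^2\ge\frac12\sum_{t\in C}\int_{\bar v_{t+1}}^{\bar v_t}(y-c)^2\,dy\ge\frac{\mu(C)^3}{24}.$$
So $\mathcal E(\nu,v)\ge\Psi/24$ for this $\nu$.

The function $\mathcal E$ is continuous, concave in $\nu$ and convex in $v$. By the minimax theorem, a single $\nu$ works for all such $v$. Rescaling $v$ and clipping it to $[0,1]$ shows that $\mathcal E(\nu,v)\ge v_0^2\Psi/24$ whenever $v_{T+1}=0$.

Now mix $\nu$, the point mass at 0 and the uniform vector in proportions $\frac12,\frac14,\frac14$. The new $\nu$ is positive and has $\nu_0\ge\frac14$. It satisfies $\mathcal E(\nu,v)\ge v_0^2\Psi/48$ whenever $v_{T+1}=0$.

*The losses.* Take a frame $e_0,\dots,e_{T+1}$ and put $v_t=\langle e_t,x\rangle/(R\sqrt{\nu_t})$. Define
$$f_i(x)=\frac{LR^2}6\Big[\nu_0\,\sigma(v_0-1)+\sum_{C\text{ of learner }i}\ \sum_{s,t\in\bar C}\frac{\nu_s\nu_t}{2\nu(\bar C)}\,\sigma(v_s-v_t)\Big].$$
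For $\rho=0$, the inner sum equals $\min_c\sum_{t\in\bar C}\nu_t(v_t-c)^2$, which is at most $\sum_{t\in\bar C}\nu_tv_t^2$. Each time lies in at most two sets $\bar C$ of a learner, and $\sum_t\nu_tv_t^2\le\|x\|^2/R^2$. Since $\sigma$ is convex and 2-smooth, $f_i$ is convex and $L$-smooth.

All $f_i$ attain their minimum 0 at $R\sum_t\sqrt{\nu_t}e_t\in\mathcal X$. So Assumption 1 holds.

*The bound.* Release $e_t$ at time $t$. Suppose a blind query is launched during cycle $C$. The terms of later cycles involve only unreleased vectors, so they vanish near the query. By (C2), all vectors in the other terms are released by the time of delivery.

Lemma 6 therefore applies, and in the limit the output has $v_{T+1}=0$. Its error is then at least
$$\frac{LR^2}6\min_{v_0}\Big[\frac{(1-v_0)^2}4+\frac{v_0^2\Psi}{48}\Big]=\frac{LR^2}{6(4+48/\Psi)}\ge\frac{LR^2\Psi}{312}.\qquad∎$$

**Proof of (b).** Put $\omega_i=\kappa_i/\sum_j\kappa_j$ and $k=\lceil2\bar N\rceil\le3\bar N$. Let $f_i=0$ if $\omega_i=0$. Every other learner receives its own vectors $e_{i1},\dots,e_{ik}$ and the loss
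$$f_i(x)=\frac{LR^2\omega_i}{8k}\sum_{j=1}^k\sigma(v_{i,j-1}-v_{ij}),\qquad v_{i0}=1,\quad v_{ij}=\frac{\langle e_{ij},x\rangle}{R\sqrt{\omega_i/k}}.$$
These losses are convex and $L$-smooth. They all vanish at a common point of norm $R$.

Release the next vector of learner $i$ at each of its deliveries. Then Lemma 6 applies. If learner $i$ participates fewer than $k$ times, then in the limit $v_{ik}=0$ at the output, so $f_i(\hat x)\ge LR^2\omega_i/(8k^2)$.

By Markov's inequality, these learners have expected total weight $\omega$ at least $\frac12$. The error is thus at least $LR^2/(16mk^2)$. ∎

**Proof of (c).** Put $k=\lceil2W\rceil\le\min\{m,3W\}$ and $g=\lfloor m/k\rfloor\ge m/(2k)$. For each $j\le k$, give $g$ learners the loss $-LR\langle e_j,x\rangle$. The remaining learners have loss 0. The minimum of $f$ on $\mathcal X$ is $-LR^2g\sqrt k/m$.

Release $e_j$ when one of its learners delivers. By Lemma 6 and Jensen's inequality, $\mathbb Ef(\hat x)\ge-LR^2g\sqrt W/m$ in the limit. The difference is at least
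$$\frac{LR^2(1-2^{-1/2})}{2\sqrt k}\ge \frac{LR^2}{12\sqrt W}.\qquad∎$$

**Proof of Theorem 1.** The lower bound is Theorem 3, with unit costs in (b).

For the upper bound, let $c_1$ be a large universal constant. If $W\ge c_0m\log m$, use Theorem 2(a) with $n=\min\{\Psi^{-1/2},W/(c_1\sqrt m)\}$. If $c_1\le W\le m/2$, use Theorem 2(b) with $n=\min\{\Psi^{-1/2},(W/c_1)^{1/4}\}$. If $W<c_1$, output 0, which has error at most $LR^2$. ∎

## 6 Discussion

**Unequal costs.** REFL measures resources in device time, so a slow learner costs more than a fast one. The per-learner bound in Theorem 2(a) covers this case without knowing the costs.

**Corollary 1.** *Fix a known trace and costs $\kappa_i\ge0$, not all zero. Suppose some algorithm has error at most $\varepsilon<LR^2/(144m)$ at expected cost at most $B$. Then TARE has error $O(\varepsilon)$ by the same deadline, at expected cost $O(B\log m)$.*

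*Proof.* Theorem 3 gives $\Psi=O(\varepsilon/(LR^2))$ and
$$\frac{B}{\sum_i\kappa_i}\ge\sqrt{\frac{LR^2}{144m\varepsilon}}>1.$$
Apply Theorem 2(a) with $n=\min\{\Psi^{-1/2},\sqrt{LR^2/\varepsilon}\}$. ∎

**Prioritization is necessary.** A *uniform selector* decides at each time how many of the jobs starting then to launch, and picks that many uniformly at random. Its queries and its aggregation rule are unrestricted.

**Corollary 2.** *For even $m$ and $\varepsilon<LR^2/(144m)$, there is a trace on which TARE reaches error $\varepsilon$ with $O(m\log m+\sqrt{mLR^2/\varepsilon})$ participations, while every uniform selector needs $\Omega(m\sqrt{mLR^2/\varepsilon})$.*

*Proof.* All jobs take one time unit. Half of the learners are always available. The other half are visitors, who take turns one at a time. Then $\Psi\le(m/T)^2$, so the first claim holds for large $T$.

A uniform selector with budget $W$ gives the visitors at most $2W/m$ participations in expectation. Apply Theorem 3(b) with cost 1 for visitors, cost 0 for the others, and $\bar N=\max\{1,4W/m^2\}$. ∎

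**Limits.** For $m/2<W<c_0m\log m$ we do not determine the error up to constants. In that range TARE matches the lower bounds once its budget is raised to $c_0m\log m$, which is a factor $O(\log m)$.

The lower bounds need high dimension, and the constants are not optimized. We do not treat nonconvex losses, gradient noise, sequential local steps within a job, or jobs that fail after launch.

## 7 Running Without Forecasts

The plans in §4 use the whole trace, which amounts to exact availability forecasts. We now remove this requirement.

**Theorem 4.** *Let Assumption 1 hold. Suppose each learner's jobs do not overlap, and the server learns of a job $(r,s)$ only at time $r$. Allow a job to carry $O(\log m)$ queries, each counted as a participation. For $W$ in either range of Theorem 1, there is one algorithm that, on every such trace, has error $O(\log m)\cdot\mathrm{Err}(\mathcal T,W)$ and uses $O(W\log^2m)$ participations in expectation.*

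*Proof.* We run Algorithm 1 with $\ell=2^J$ steps of unit mass. Steps are no longer tied to times. At each time, the server receives deliveries, then executes as many steps as the rule below allows, and then launches jobs.

**Windows and waiting.** For every dyadic block $Q\subseteq\{1,\dots,\ell\}$, let $G(Q)$ be the union of $Q$ and the preceding block of the same size, if there is one. Give this window weight 36. It opens as soon as the step before it is complete, or at the start of the epoch. Opening it fixes a query $y_Q$.

A learner is *ready* for $Q$ if it has a job, launched or not, that starts after $y_Q$ is fixed and is delivered before $Q$ begins. The server executes a step as soon as the following holds: for every block $Q$ that begins with this step, at most $m/|Q|^2$ learners are not ready for $Q$.

**Slots.** A learner that is ready for the block $\{1,\dots,\ell\}$ enters it. Any other learner has the whole epoch as one silent slot.

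Suppose a learner enters $Q$. If $|Q|=1$, then $Q$ is a slot. Otherwise the learner enters the two halves in order, as long as it is ready for them. At the first half for which it is not ready, the rest of $Q$ becomes one slot. In each of these cases the slot's window is $G(Q)$.

At most $9m/|Q|^2$ slots use $G(Q)$, and $\mu(G(Q))\le2|Q|$. So (P3) holds with $\Gamma=72(J+1)$. The plan depends only on the trace, and each slot is known when it begins.

**Selection.** For each learner and each block $Q$, draw an independent uniform $U$. If $U\le q^*(Q)$, attach $y_Q$ to the learner's first job that starts after $y_Q$ is fixed and before $Q$ begins, if there is one. When the learner is ready for $Q$, this job is delivered in time.

A learner has at most one slot $I$ assigned to $G(Q)$, and $q^*(Q)\ge q^*(I)$. So Lemma 3 applies with $q_I=q^*(Q)$. At most two blocks of each size are pending at any moment, so a job carries $O(J+1)$ queries.

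**Schedule.** Run cold epochs of lengths $1,2,4,\dots$, each restarted from 0.

- If $W\le m/2$, use sparse mode and stop at the largest length that is at most $W^{1/4}$. By (3), an epoch costs $O(\ell^4\log^2m)$.
- If $W\ge c_0m\log m$, use dense mode up to the first length $\ell^*>\sqrt m$. Then link $\lfloor W/m\rfloor$ warm epochs of length $\ell^*$ to the last cold one. At this length the waiting rule makes every learner ready for the block $\{1,\dots,\ell^*\}$, so the census can travel on the same jobs. By (3), an epoch costs $O(m\log^2m)$.

In both cases the total is $O(W\log^2m)$. Output the result of the last completed epoch.

Let $n$ be the total length of the epochs that were started. By Lemma 4 the error is $O(LR^2\log m/n^2)$. If the schedule finishes, then $n^{-2}=O(r(W))$. It remains to show that $n^{-2}\le16\Psi$ if time runs out.

**The server waits only when the trace forces it to.** Assign the pending step the time $b=T+1$. At time $b-1$ this step was blocked. So for some block $Q$ that begins with it, more than $m/|Q|^2$ learners were not ready.

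Let $a$ be the time at which $y_Q$ was fixed, and put $H=\{a,\dots,b-1\}$. These learners have no job that starts and ends within $H$. By (C1), $H$ meets at most two cycles of each of them.

If $a>0$, repeat the argument with $b=a$ and the first step executed at time $a$. This produces intervals $H_1,H_2,\dots$ that partition $\{0,\dots,T\}$, together with blocks $Q_1,Q_2,\dots$.

If $Q_k$ has a preceding block, that block's $|Q_k|$ steps lie strictly between the steps used in stages $k+1$ and $k$. Otherwise $Q_k$ begins an epoch, and this happens at most once per epoch. Hence $\sum_k|Q_k|\le2n$.

Let $\mu$ attain $\Psi$. Each unready learner of stage $k$ has $\sum_C\mu(C\cap H_k)^3\ge\mu(H_k)^3/4$. Superadditivity of the cube and Hölder's inequality now give
$$\Psi\ge\sum_k\frac{\mu(H_k)^3}{4|Q_k|^2}\ge\frac{\big(\sum_k\mu(H_k)\big)^3}{4\big(\sum_k|Q_k|\big)^2}\ge\frac1{16n^2}.\qquad∎$$

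## 8 Related Work

**Resource-aware FL.** The resource-to-accuracy objective and the pairing of least-available selection with stale aggregation come from REFL [1]. Maranjyan et al. [8] allocate tasks to workers of unknown speed in order to avoid wasted computation. Alahyane, Comte and Jonckheere [9] study trade-offs for asynchronous FL in a queueing model. Behfar and Mortier [10] use inverse-availability sampling to equalize participation. To our knowledge, no earlier work attains the time limit and the resource limit together on arbitrary traces.

**Arbitrary availability.** MIFA [11] reuses the last gradient of an absent learner. Tyurin [12] gives tight time complexities for stochastic optimization under arbitrary computation dynamics. There only the average loss is assumed smooth, so with heterogeneous data each iteration waits for every worker. Total work is not constrained in that model.

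**Finite sums.** The rates $r(W)$ are classical when every learner can be queried at any step [5, 6, 7, 13]. Parts (b) and (c) of Theorem 3 are versions of the standard lower bounds, included to cover unequal costs and expected budgets. Our table follows SAGA [14]. Paying for variance with convexity slack at a snapshot follows Katyusha [6].

**Multiple time scales.** The closest algorithmic precedent is the multi-timescale method of Zhang and Jaillet [15]. It handles deterministic periodic updates with a mixture of proximal terms anchored at different delays. Our pool extends that idea to arbitrary schedules, and our auxiliary windows make it compatible with sampling. The look-ahead query follows the optimistic view of acceleration [16, 17]. The linking of epochs follows accelerated gradient sliding [18].

## 9 Conclusion

For smooth convex FL with exact gradients and a known trace, the error caused by the deadline and the error caused by the budget add, up to constants, outside a logarithmic range of budgets. Saving resources therefore costs essentially no time. The method that achieves this combines the two principles proposed in REFL, with the selection randomized and the stale updates anchored. Under the conditions of §7, availability forecasts are worth at most logarithmic factors.
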